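\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\W}{\mathcal W}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Tc}{\mathcal T}
\newcommand{\I}{\mathcal I}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Z}{\mathbf Z}
\newcommand{\E}{\mathbf E}

\begin{document}

\title{\LARGE\bf Constrained Linear Systems with Two Controllers: An Approximate Max-Flow Min-Cut Theorem via Lattice Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two controllers that operate a finite-horizon linear system under ellipsoidal disturbances. The constraints are polyhedral, bound the inputs, and are strictly feasible at zero disturbance. The controllers observe different states, may signal through the plant, and may exchange packets with a one-step delay. We ask how many bits the packets must carry. Given a feasible affine policy for the relaxation in which observations are shared after one step, we derive cut inequalities that can be checked by maximum flow. The packet sizes of every feasible measurable policy satisfy them. Conversely, if they hold, an explicit nonlinear policy tracks the affine policy and meets the constraints on the disturbance set scaled by $1-\epsilon$. It uses $O(\log(dm/\epsilon))$ additional bits per state variable per step, where $d$ is the trajectory dimension and $m$ is the number of constraints. This gap is independent of all numerical data, and cannot be reduced to zero. The policy is built in polynomial time from an assume-guarantee contract on lattice-valued variables. For plants with enough dedicated noisy links, whose noise does not exceed their input range, we approximate the largest tolerable disturbance within a polynomial factor, against all measurable policies and with no packets at all.
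\end{abstract}

\section{Introduction}

We study the design of policies for two controllers that must jointly enforce hard constraints on a linear system while observing different parts of its state. The input of one controller can then serve as a message to the other. Such \emph{nonclassical} information structures make nonlinear policies useful \cite{wits} and policy design nonconvex. Sharing all observations after one step restores convexity \cite{hochu}, but requires channels of infinite capacity. We determine, up to a gap that depends only on dimensions and accuracy, how much of this sharing is needed and how much of it the plant itself can carry.

\emph{Related Literature: \ }
Our starting point is the work of Lin and Bitar \cite{lb}. They treat the states that couple the controllers' information as disturbances confined to an ellipsoidal contract set, and optimize this set together with an affine policy by semidefinite programming. Their policies are feasible, and relaxations bound their suboptimality instance by instance \cite{lbrelax}. No restriction to affine policies can have a guarantee that is uniform in the data, because quantization can outperform such policies by an arbitrary factor (see \cite{ms} and Example~\ref{ex:affine}).

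Uniform guarantees against nonlinear policies are known for problems described by a few scalar parameters. Grover, Park and Sahai \cite{gps} obtain constant-factor optimal lattice strategies for Witsenhausen's problem and its vector extension. Grover and Sahai \cite{gs} add a rate-limited external channel, which makes theirs the setting closest to ours. Park and Sahai \cite{ps} treat a scalar plant with two controllers over an infinite horizon. These results concern Gaussian noise and quadratic costs, and are not special cases of ours. For matrix plants, Park and Sahai \cite{psnet} relate linear time-invariant stabilizability to a min-cut, and Chen and G\"und\"uz \cite{cg} study the capacity of a controlled plant as a channel.

The goal of a gap that is independent of the gains, and the view of real signals as strings of digits, come from Avestimehr, Diggavi and Tse \cite{adt}. Our construction also draws on binning \cite{wz,gs}, precoding against known interference \cite{costa}, and invertible integer approximations of linear maps \cite{cdsy}.

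\emph{Contribution: \ }
We allow arbitrary system matrices, any finite horizon, and signalling in both directions. We assume that the constraints bound the inputs and are strictly feasible at zero disturbance. Starting from a feasible affine policy with delayed sharing, we decompose the dependence between the two controllers into \emph{demands} and \emph{supplies}. A demand is information that one controller observes and the other later needs. A supply is information that one can write into the plant and the other later reads. Each occupies an interval of time, and a supply can serve a demand whose interval contains its own.

Theorem~\ref{thm:main} shows that the resulting flow problem governs feasibility. If any measurable policy is feasible, then all but two bits of the demand in each direction can be routed through supplies and packets. Conversely, any such routing gives a policy that is feasible on the disturbance set scaled by $1-\epsilon$, with $O(\log(dm/\epsilon))$ extra bits per state variable per step. To our knowledge, this is the first such characterization for general linear plants with two controllers. Theorem~\ref{thm:links} deduces a polynomial-factor approximation, without explicit communication, for plants with enough dedicated links whose noise is at most their input range.

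The results are most informative when the plant has large gains or widely separated scales, where the cost of transmitting quantized measurements grows without bound. We do not solve the problem without communication for every plant. Our guarantee on quadratic cost is relative to affine policies only.

\emph{Notation: \ }
Norms are Euclidean, logarithms are to base two, and $F_l$ is the $l$th row of $F$. The \emph{residual} of a centered Gaussian variable given others is the variable minus its conditional mean. It is \emph{normalized} if scaled to unit variance. Running times are polynomial in the length of the rational input data. They refer to exact real arithmetic with square roots, logarithms and integer parts, and count the solution of a second-order cone program as one step.

\section{Problem Formulation}\label{sec:form}

\subsection{System Model and Constraints}

Consider the system
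\[
x(t+1)=A(t)x(t)+B(t)u(t)+w(t)
\]
for $t=0,\dots,T-1$, with $x(t)\in\mathbf R^{n_x}$ and $x(0)=w(-1)$. Its trajectories satisfy $x=Bu+Lw$, where $L$ is lower triangular with unit diagonal. Let $N_x=n_x(T+1)$, and let $d$ be the dimension of $(x,u)$. The disturbance set is
\[
\W=\{w \mid w^\top\Sigma^{-1}w\le1\},\qquad \Sigma\succ0 .
\]
We impose $m$ linear inequalities on $(x,u,w)$, which may couple the controllers and the time periods. After eliminating $x$, they read
\begin{equation}\label{eq:con}
Fu+Hw\le g .
\end{equation}
We assume throughout that $\U=\{u\mid Fu\le g\}$ is bounded and contains a point with $Fu<g$. A policy is \emph{feasible at radius $\rho$} if \eqref{eq:con} holds for all $w\in\rho\W$.

\subsection{Information Structure}

Each input coordinate belongs to controller 1 or controller 2. Each state coordinate is observed by one controller, by both, or by neither. After making its observation at time $t\le T-2$, controller $\alpha$ sends a packet of $r_\alpha(t)$ bits, which arrives before $u(t+1)$ is chosen. Inputs and packets are Borel functions of a controller's past and present observations and of the packets it has received.

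We let $\Gamma(r)$ denote the set of such policies. For an integer $c$, the budget $r+c$ adds $c$ bits to every packet. The case $r=0$ is the model of \cite{lb} with two controllers.

\subsection{Reference Policies}

Let $\bar x=x-Bu=Lw$ be the \emph{purified} state \cite{bbn}. A \emph{reference policy} is a map $u=\bar u+Q\bar x$ in which an input of controller $\alpha$ at time $t$ involves only
\begin{itemize}
\item the coordinates of $\bar x(0),\dots,\bar x(t-1)$ that correspond to states observed by some controller, and
\item the coordinates of $\bar x(t)$ that correspond to states observed by $\alpha$.
\end{itemize}
These are the affine policies with one-step delayed sharing. Their feasibility at radius $\rho$ is expressed by the second-order cone constraints
\[
F_l\bar u+\rho\,\|(FQL+H)_l\Sigma^{1/2}\|\le g_l,\qquad l=1,\dots,m .
\]
A standard averaging argument relates them to general policies.

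\begin{lemma}\label{lem:lin}
Every affine policy in $\Gamma(0)$ produces the same inputs as some reference policy. If a policy in $\Gamma(r)$ is feasible at radius $\rho$, then some reference policy is feasible at radius $\rho/N_x$.
\end{lemma}

\begin{proof}
By induction on $t$, the observations, inputs and packets before time $t$ are functions of the observed coordinates of $\bar x(0),\dots,\bar x(t-1)$. Hence each input is a function of the coordinates listed above, and this function is affine if the policy is affine.

For the second claim, change coordinates so that $\rho\W$ is the unit ball. The closed-loop input $u(w)$ is bounded there, because $\U$ is bounded. Let $\omega$ be uniform on the unit sphere, and set
\[
u'(w)=\E\big[(1+N_x\,\omega^\top w)\,u(\omega)\big].
\]
For $\|w\|\le1/N_x$, the weight is a probability density under which $\omega$ has mean $w$. Thus $(u'(w),w)$ satisfies \eqref{eq:con}. If $u_k(\omega)$ depends only on the projection of $\omega$ onto a subspace, then $\E[u_k(\omega)\omega]$ lies in that subspace, by reflection symmetry. So $u'$ is a reference policy.
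\end{proof}

\subsection{Reduction to a Tracking Problem}

Fix a reference policy $(\bar u,Q)$ that is feasible at radius 1. Let $\sigma_l=\max_{u\in\U}(g_l-F_lu)>0$, and let $u^\circ$ be the average of $m$ corresponding maximizers. Then $g_l-F_lu^\circ\ge\sigma_l/m$. Let $G$ be the matrix with rows $F_l/(2\sqrt m\,\sigma_l)$. It has full column rank, since $\U$ is bounded.

\begin{lemma}\label{lem:track}
(a) Every policy that is feasible at radius 1 satisfies $\|G(u-\bar u-Q\bar x)\|\le1$ for all $w\in\W$.

(b) If $\|Gv\|\le\epsilon/(2m^{3/2})$, then $\epsilon u^\circ+v\in\epsilon\,\U$.
\end{lemma}

\begin{proof}
The slacks of constraint $l$ at $w$ and $-w$ are nonnegative. Their average is the slack of the point $(u(w)+u(-w))/2\in\U$. Each therefore lies in $[0,2\sigma_l]$. The same holds for the reference policy, and (a) follows by subtraction. For (b), note that $|F_lv|\le\epsilon\sigma_l/m$.
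\end{proof}

A constant vector can be added to the closed-loop input of any policy without leaving $\Gamma(r)$, since both controllers can subtract its effect from their observations. It therefore suffices to study how small the controllers can keep $\|Gv\|$, where
\[
v=u-Q\bar x .
\]

\section{Information Decomposition}

\subsection{A Gaussian Surrogate}

We call the $d$ scalar coordinates of $(x,u)$ the \emph{signals}. The map $(w,v)\mapsto(x,u)$ is a linear bijection. We make the signals jointly Gaussian by taking $w$ and $v$ independent, with
\begin{equation}\label{eq:gauss}
w\sim\mathcal N\big(0,\Sigma/(2N_x)\big),\qquad v\sim\mathcal N\big(0,(G^\top G)^{-1}\big).
\end{equation}
The density is proportional to $e^{-q/2}$, where
\[
q=2N_x\,w^\top\Sigma^{-1}w+\|Gv\|^2 .
\]
This law is only a design device. Its residuals are linear functionals of the signals, and we will evaluate them on actual trajectories.

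Fix a \emph{sender} $\alpha$, and call the other controller $\beta$ the \emph{receiver}. For $t=0,\dots,T-1$ in turn, list the signals of time $t$ in the following order: the states observed by $\beta$, the states observed only by $\alpha$, the inputs of controller 1, and the inputs of controller 2. Put all remaining states last, and assign them time $T$. Denote the list by $s_1,\dots,s_d$, and the time of $s_k$ by $t_k$. The inputs have the same relative order for both senders.

The \emph{rows} are the indices of the inputs of $\alpha$ and of the states of time less than $T$ observed only by $\alpha$. All other indices are \emph{columns}. The sender knows the row signals, and the receiver knows the column signals of time less than $T$. Let $\xi_k$ be the normalized residual of $s_k$ given $s_1,\dots,s_{k-1}$.

\begin{lemma}\label{lem:innov}
(a) If $s_k$ is a state, then $|\xi_k|\le\sqrt{2N_x}$ whenever $w\in\W$, regardless of the inputs.

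(b) If $s_k$ is an input, then $\xi_k$ does not depend on the choice of sender. The sum of $\xi_k^2$ over all inputs is $\|Gv\|^2$.

(c) The conditional standard deviations of the states, each given its predecessors, have product $\det(\Sigma/(2N_x))^{1/2}$.
\end{lemma}

\begin{proof}
Define the purified version of a signal to be the corresponding coordinate of $\bar x$ or $v$. Each signal differs from its purified version by a combination of earlier signals. Every initial segment of the list thus has the same span as its purified versions. As $\bar x$ and $v$ are independent, the residuals are those obtained by applying the Gram--Schmidt process to $\bar x$ and to $v$ separately. This proves (b), and (c) follows from $\det L=1$. For a state, $\xi_k$ is a functional of $w$ with unit variance, so (a) is the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Cells and Their Weights}

A \emph{cell} is a pair $(i,j)$ consisting of a row $i$ and a column $j>i$. Let $\Pc_{ij}$ consist of the row signals before $i$ and the column signals before $j$. We attach four normalized residuals to the cell:
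\begin{align*}
a&:\ s_i \text{ given } \Pc_{ij}, & a'&:\ s_i \text{ given } \Pc_{ij},\,s_j,\\
b&:\ s_j \text{ given } \Pc_{ij}, & b'&:\ s_j \text{ given } \Pc_{ij},\,s_i .
\end{align*}
Let $\kappa=\E[ab]$ and $\theta=\sqrt{1-\kappa^2}>0$. Then $a'=(a-\kappa b)/\theta$ and $b'=(b-\kappa a)/\theta$. Equivalently,
\begin{equation}\label{eq:rot}
\begin{bmatrix}a\\ b'\end{bmatrix}
=\begin{bmatrix}\theta&\kappa\\-\kappa&\theta\end{bmatrix}
\begin{bmatrix}a'\\ b\end{bmatrix}.
\end{equation}
The \emph{weight} of the cell is $\mu_{ij}=-\log\theta$, which is the conditional mutual information of $s_i$ and $s_j$ given $\Pc_{ij}$. A cell is \emph{idle} if $s_i$ is a state and $s_j$ is an input of the same time.

\begin{lemma}\label{lem:idle}
Every idle cell has $\kappa=0$.
\end{lemma}

\begin{proof}
Let $t=t_i=t_j$. The set $\Pc_{ij}$ contains all signals of earlier times and all states that $\beta$ observes at time $t$. It contains no input of $\alpha$ of time $t$. By the sparsity of $Q$, each member of $\Pc_{ij}\cup\{s_i,s_j\}$ therefore differs from its purified version by a combination of earlier members of $\Pc_{ij}$. As in Lemma~\ref{lem:innov}, it follows that $a$ is a functional of $w$ and $b$ is a functional of $v$. They are independent.
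\end{proof}

\subsection{The Cut Inequalities}

A cell $(i,j)$ is a \emph{demand} if $s_i$ is a state, $s_j$ is an input, and $t_i<t_j$. It is a \emph{supply} if $s_i$ is an input and $s_j$ is a state. A cell $(i',j')$ lies \emph{inside} $(i,j)$ if $i\le i'<j'\le j$.

For a set $\D$ of demands, let $\Sc(\D)$ be the set of supplies that lie inside some member of $\D$, and let
\[
\Tc(\D)=\{t\mid t_i\le t<t_j\text{ for some }(i,j)\in\D\}.
\]
We write $\mu(\cdot)$ for the total weight of a set of cells.

\begin{definition}[Cut Inequalities]
The budget $r$ satisfies the \emph{cut inequalities} if, for each sender $\alpha$ and each set $\D$ of its demands,
\begin{equation}\label{eq:cut}
\mu(\D)\le\mu(\Sc(\D))+\sum_{t\in\Tc(\D)}r_\alpha(t)+2 .
\end{equation}
\end{definition}

To check \eqref{eq:cut}, join a source to each demand with capacity $\mu_{ij}$. Join each demand, with infinite capacity, to the supplies inside it and to the times $t_i\le t<t_j$. Join each supply to a sink with capacity equal to its weight, and each time $t$ with capacity $r_\alpha(t)$. By the max-flow min-cut theorem, \eqref{eq:cut} holds for all $\D$ exactly when the maximum flow is at least the total demand minus two.

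\section{Necessity of the Cut Inequalities}

The lower bound comes from listing the signals in an order that respects what each controller knows, although it may violate the causality of the plant.

\begin{proposition}\label{prop:nec}
Suppose that a policy $\gamma\in\Gamma(r)$ achieves $\|Gv\|\le1$ with probability at least $1/2$ when $w\sim\mathcal N(0,\Sigma/(2N_x))$. Then $r$ satisfies the cut inequalities.
\end{proposition}

\begin{proof}
Fix $\alpha$ and $\D$, and let $\I$ be the set of all cells inside some member of $\D$.

\emph{Step 1: Reordering the signals.} Keep the rows in order and the columns in order, but place column $j$ before row $i$ exactly when $j<i$ or $(i,j)\in\I$. The columns placed before row $i$ form an initial segment that grows with $i$, so this defines a total order. Let $V(\I)$ be the product of the conditional standard deviations of the states under \eqref{eq:gauss}, each given its predecessors in this order.

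Build $\I$ from the empty set by adding its cells in order of increasing $j-i$. Just before $(i,j)$ is added, $s_i$ and $s_j$ are adjacent and are preceded by exactly $\Pc_{ij}$. Exchanging them multiplies the conditional standard deviation of $s_i$ by $\theta$, divides that of $s_j$ by $\theta$, and changes no other. Thus a demand multiplies $V$ by $\theta$, and a supply divides it by $\theta$. All other cells leave $V$ unchanged, the idle ones by Lemma~\ref{lem:idle}. The demands in $\I$ include $\D$, and the supplies in $\I$ are $\Sc(\D)$. Hence
\begin{equation}\label{eq:ratio}
\log\frac{V(\emptyset)}{V(\I)}\ge\mu(\D)-\mu(\Sc(\D)).
\end{equation}

\emph{Step 2: A lower bound on an integral.} Each $x\in\mathbf R^{N_x}$ determines the packets and the input trajectory $\gamma(x)$. Define
\[
Z(\gamma)=(2\pi)^{-N_x/2}\int e^{-q(x,\gamma(x))/2}\,dx .
\]
The map $x\mapsto w$ subtracts from each $x(t+1)$ a function of earlier states. It is therefore a bijection that preserves Lebesgue measure. By Lemma~\ref{lem:innov}(c) and the hypothesis,
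\begin{equation}\label{eq:lower}
Z(\gamma)=V(\emptyset)\,\E\big[e^{-\|Gv\|^2/2}\big]\ge V(\emptyset)/4,
\end{equation}
where $v$ is the closed-loop value and the expectation is over $w$.

\emph{Step 3: An upper bound.} Let $R=\sum_{t\in\Tc(\D)}r_\alpha(t)$. For each of the $2^R$ values $\pi$ of the packets that $\alpha$ sends at times in $\Tc(\D)$, let $\gamma^\pi$ be the policy with those packets frozen at $\pi$. For every $x$, we have $\gamma(x)=\gamma^\pi(x)$ for some $\pi$. Hence $Z(\gamma)\le\sum_\pi Z(\gamma^\pi)$.

We claim that under $\gamma^\pi$, every input is a function of the states that precede it in the new order. This is clear for an input of $\alpha$, which keeps all of its predecessors. An input $s_j$ of $\beta$ depends on earlier columns and on unfrozen packets sent at times $t<t_j$. Such a packet is a function of states of time at most $t$. The columns among these states precede $s_j$. If a row $i$ among them did not, then $(i,j)\in\I$ and $t_i\le t<t_j$, so the packet would be frozen. This proves the claim.

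In any order, $q$ is the sum of the squared normalized residuals of the signals given their predecessors. Use the new order, and discard the terms that belong to inputs. By the claim, the term of a state $s_k$ has the form $(s_k-f_k)^2/\tau_k^2$, where $f_k$ is a function of the preceding states and $\tau_k$ is the conditional standard deviation. Integrating the states in reverse order gives $Z(\gamma^\pi)\le V(\I)$.

Together with \eqref{eq:lower}, this gives $V(\emptyset)\le2^{R+2}V(\I)$. Now \eqref{eq:cut} follows from \eqref{eq:ratio}.
\end{proof}

\section{Control Design via Lattice Contracts}

In this section, we assume that $r$ satisfies the cut inequalities. We replace each cell by an exactly invertible map that stores about $\mu_{ij}$ bits, and copy the bits of the demands into supplies and packets. Fix $\epsilon\in(0,1)$, and set
\begin{equation}\label{eq:const}
\begin{gathered}
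h=\frac{\epsilon}{212\,d^2m^{3/2}},\qquad
p=\Big\lceil\log\frac{d^{5/2}m^{3/2}}{\epsilon}\Big\rceil+13,\\
c=n_x(p+5).
\end{gathered}
\end{equation}

\subsection{The Sender's Network}

Draw the cells of one sender as entries of an array. Place $a$ to the left of a cell, $a'$ to its right, $b$ above it, and $b'$ below it. By definition, the functional $a'$ of a cell is the functional $a$ of the next cell in its row. The same holds for $b'$ and $b$ in a column. We delete the idle cells, which have $a'=a$ and $b'=b$.

Each row and column is now a chain of \emph{edges} separated by cells, and each edge carries one functional. The first edge of row $k$, or the last edge of column $k$, carries $\xi_k$. We call it the \emph{inner} edge, and call the opposite end the \emph{outer} edge. A chain without cells has a single edge that is both.

For an edge $e$, let $z_e$ be the sum of those terms of its functional that involve row signals. Write $z_k$ for this quantity on the inner edge of $k$. The following facts are immediate.
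\begin{itemize}
\item The values $z_e$ satisfy \eqref{eq:rot} at every cell.
\item On the outer edge of a column, $z_e=0$.
\item On the outer edge of row $k$, $z_e$ involves only rows up to $k$, and has a nonzero coefficient on $s_k$.
\item The difference $\xi_k-z_k$ involves only columns up to $k$.
\end{itemize}

\subsection{Rounding and Routing}

By \cite[Theorem 1]{dfko}, every real matrix can be rounded in polynomial time, each entry to its floor or ceiling, so that the sum over any initial segment of a row or column changes by less than one. Arrange the weights in four matrices, according to whether $s_i$ and $s_j$ are states or inputs, with zeros where there is no cell. Round each matrix in this way, and call the resulting integers $\nu_{ij}\ge0$. Cell $(i,j)$ will store a \emph{digit} consisting of $\nu_{ij}$ bits.

\begin{lemma}\label{lem:route}
The bits of the demands can be assigned to distinct locations so that each bit of demand $(i,j)$ goes either to a bit of a supply inside $(i,j)$, or to a packet sent at a time $t_i\le t<t_j$. At most $r_\alpha(t)+5n_x$ bits go to the packet of time $t$.
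\end{lemma}

\begin{proof}
By Hall's theorem, it suffices to show for every nonempty $\D$ that
\[
\nu(\D)\le\nu(\Sc(\D))+\sum_{t\in\Tc(\D)}\big(r_\alpha(t)+5n_x\big).
\]
We may add to $\D$ all demands inside its members, since this does not change the right-hand side.

The set $\D$ then meets each row in an initial segment of its demands. Every row $i$ that it meets has $t_i\in\Tc(\D)$. Hence $\nu(\D)\le\mu(\D)+n_x|\Tc(\D)|$.

The set $\Sc(\D)$ meets each column in a final segment of its supplies, whose rounding error is less than two. Every column $j$ that it meets has $t_j-1\in\Tc(\D)$, because the input of a supply has an earlier time than its state. Hence $\mu(\Sc(\D))\le\nu(\Sc(\D))+2n_x|\Tc(\D)|$.

Combine these bounds with \eqref{eq:cut} and $2\le2n_x|\Tc(\D)|$.
\end{proof}

We compensate for the rounding by varying the resolution along each chain. Give edge $e$ the \emph{spacing} $h_e=h\,2^{\Delta_e}$, where $\Delta_e$ is the sum of $\mu-\nu$ over the cells before $e$ in its row or column. Each chain meets two of the four matrices, so
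\begin{equation}\label{eq:spacing}
h/4<h_e<4h .
\end{equation}
At a cell with $M=2^{\nu_{ij}}$, the four spacings satisfy
\begin{equation}\label{eq:radix}
h_{a'}=\frac{h_a}{\theta M},\qquad h_{b'}=\frac{h_b}{\theta M}.
\end{equation}

\subsection{Digital Cells}

The next lemma discretizes \eqref{eq:rot} so that the same digit can be read along the row and along the column. Its error bound is uniform in $\theta$, which is why the final gap is independent of the data.

\begin{lemma}\label{lem:cell}
Each cell admits a map $(a,b,\delta)\mapsto(a',b')$ from $h_a\Z\times h_b\Z\times\{0,\dots,M-1\}$ to $h_{a'}\Z\times h_{b'}\Z$ with the following properties.

(a) For each $b$, the map $(a,\delta)\mapsto a'$ is a bijection.

(b) For each $a$, the map $(b,\delta)\mapsto b'$ is a bijection.

(c) The two sides of \eqref{eq:rot} differ in norm by at most $200h$.

The map and these inverses can be evaluated in $O(1+\log M)$ operations.
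\end{lemma}

\begin{proof}
Let $Y$ be the sum of independent uniform variables on $[0,h_a/\theta]$ and $[0,h_b/\theta]$. Let $y_\delta$ be its quantile of order $(\delta+\frac12)/M$. For $\ell$ equal to either $h_a/\theta$ or $h_b/\theta$, consider the family of points
\[
k\ell+y_\delta,\qquad k\in\Z,\quad 0\le\delta<M,
\]
counted with multiplicity.

We claim that the number of these points in any bounded interval $I$ differs from $M|I|/\ell$ by at most 17. Since $Y$ is uniform modulo $\ell$,
\[
\sum_k M\Pr(Y\in I-k\ell)=M|I|/\ell .
\]
The number of $y_\delta$ in $I-k\ell$ differs from the $k$th term by at most $1/2$ for each endpoint of $I-k\ell$ in the interior of the support of $Y$. By \eqref{eq:spacing}, that support has length less than $17\ell$. Each endpoint therefore contributes for at most 17 values of $k$, which proves the claim.

The claim also holds for every translate or reflection of the family. Sort such a family, breaking ties by $\delta$, and index it by $\Z$ so that its first nonnegative point has index zero. Send the point of index $n$ to $n\ell/M$. This \emph{sorting map} is a bijection onto $(\ell/M)\Z$. By the claim, \eqref{eq:spacing} and \eqref{eq:radix}, it moves each point by at most $17\ell/M\le68h$.

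Let $\varsigma=1$ if $\kappa\ge0$, and $\varsigma=-1$ otherwise. For fixed $b$, define $a'$ by applying the sorting map to the family
\[
(a-\kappa b)/\theta+y_\delta,\qquad\text{indexed by }(a,\delta).
\]
For fixed $a$, define $b'$ by applying it to the family
\[
(b-\kappa a)/\theta-\varsigma y_\delta,\qquad\text{indexed by }(b,\delta).
\]
Properties (a) and (b) hold by \eqref{eq:radix}. If $e_1$ and $e_2$ denote the two displacements, then
\begin{align*}
a-\theta a'-\kappa b&=-\theta y_\delta-\theta e_1,\\
b'+\kappa a'-\theta b&=(\kappa-\varsigma)y_\delta+\kappa e_1+e_2 .
\end{align*}
We have $|\kappa-\varsigma|=1-|\kappa|\le\theta$ and $0\le\theta y_\delta\le8h$. The two expressions are thus at most $76h$ and $144h$ in absolute value, which gives (c).

By periodicity, the index of a point is found from a bounded number of evaluations of the piecewise quadratic distribution function of $Y$ and its inverse. To invert the sorting map, bisect on $\delta$ for each of the boundedly many possible values of $k$.
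\end{proof}

\subsection{Lattice Contracts}

Every trajectory of the row signals induces a \emph{labelling} of the network. It assigns a label $\hat z_e\in h_e\Z$ to each edge and a digit to each cell. On an outer edge, the label is the lattice point nearest to $z_e$, with ties rounded up. The remaining labels and the digits are determined by requiring every cell to obey Lemma~\ref{lem:cell}. Indeed, by part (a), we can process the rows from top to bottom, each from right to left. In particular, the sender can label row $k$, and the column edges just below it, as soon as it knows the row signals up to $k$.

\begin{lemma}\label{lem:err}
For every trajectory, the labels on the inner edges satisfy $\big(\sum_k(\hat z_k-z_k)^2\big)^{1/2}\le52hd^2$.
\end{lemma}

\begin{proof}
The vector of errors $\hat z_e-z_e$ on the outer edges has norm at most $2h\sqrt d$. Process the cells in the order just described. Each replaces the two coordinates on its edges $(a',b)$ by those on $(a,b')$. By \eqref{eq:rot} and Lemma~\ref{lem:cell}(c), this applies a rotation and adds a vector of norm at most $200h$. There are at most $d^2/4$ cells, and the process ends on the inner edges.
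\end{proof}

\begin{definition}[Lattice Contract]
The sender's trajectory satisfies its \emph{lattice contract} if, in the induced labelling,
\begin{enumerate}
\item every cell that joins two inputs has digit zero, and
\item every bit of a supply equals the demand bit assigned to it by Lemma~\ref{lem:route}, or zero if none is assigned.
\end{enumerate}
\end{definition}

As in \cite{lb}, each controller guarantees that its own trajectory lies in a contract set, and assumes that the other's does. Here the assumption lets it determine the other controller's labels exactly.

\subsection{The Control Policy}

There are two networks, one for each sender, and we distinguish them by superscripts. If $s_k$ is an input, Lemma~\ref{lem:innov}(b) lets us write
\begin{equation}\label{eq:split}
\xi_k=z_k^0+z_k^1+z_k^2,
\end{equation}
where $z_k^0$ involves only states that both controllers have observed. At each time $t$, both controllers carry out the following steps.

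\emph{Step 1 (Observe).} As sender, label the state rows of time $t$.

\emph{Step 2 (Read).} As receiver, use the packet of time $t-1$ to recover the inner labels of the state rows of time $t-1$ and of the state columns of time $t$. For each such $k$, the packet contains the integer $\hat z_k/h_e$ modulo $2^p$, where $e$ is the inner edge. Choose the lattice point with this residue that is nearest to $-(\xi_k-z_k)$. At $t=0$, the state columns have no cells and their labels are zero. Then label the state columns of time $t$ in order, each from bottom to top, using Lemma~\ref{lem:cell}(b).

\emph{Step 3 (Act).} Treat the inputs of time $t$ in order. An input $s_k$ of controller $\alpha$ is a row of network $\alpha$ and a column of network $\beta$.
\begin{enumerate}
\item[(i)] Controller $\alpha$ fills in the digits of column $k$ of network $\beta$. Cells joining two inputs get zero. Demands get the bits found at their assigned locations. It labels the column from top to bottom, starting at zero, and obtains $\hat z_k^\beta$. Controller $\beta$ already knows this label as sender.
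\item[(ii)] Both controllers set $\hat z_k^\alpha$ to the lattice point nearest to $-z_k^0-\hat z_k^\beta$.
\item[(iii)] Controller $\alpha$ fills row $k$ of its own network with the digits required by its contract, and labels the row from left to right, starting at $\hat z_k^\alpha$. It applies the unique input $s_k$ for which $z_e$ equals the label on the outer edge.
\end{enumerate}

\emph{Step 4 (Send).} If $t\le T-2$, send the residues for the state rows of time $t$ and the state columns of time $t+1$, together with the demand bits assigned to time $t$.

\begin{proposition}\label{prop:suf}
If $r$ satisfies the cut inequalities, then this policy belongs to $\Gamma(r+c)$ and achieves $\|Gv\|\le\epsilon/(2m^{3/2})$ for all $w\in\W$.
\end{proposition}

\begin{proof}
We first check that the sender has what it needs. A bit written into a supply comes from a demand in an earlier row. A bit sent at time $t$ comes from a row of time at most $t$. The state columns of time $t+1$ meet only rows of time at most $t$, so their inner labels are known in Step 4. A packet holds at most $n_x$ residues, so its length is at most $r_\alpha(t)+5n_x+pn_x=r_\alpha(t)+c$.

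By Lemma~\ref{lem:cell}(a), the labels and digits written in Step 3(iii) are those induced by the applied input. So each sender holds the induced labelling and satisfies its contract.

Fix $w\in\W$. For a state $s_k$, Lemmas~\ref{lem:innov}(a) and \ref{lem:err} give
\[
|\hat z_k+(\xi_k-z_k)|\le\sqrt{2N_x}+1<3\sqrt d .
\]
Distinct lattice points with the same residue are more than $2^ph/4\ge6\sqrt d$ apart. Every residue in Step 2 is therefore decoded correctly.

We now show, by induction along the steps, that all labels and digits computed by a receiver agree with the sender's. When the receiver treats a column, the left edge of each of its cells is of one of two kinds. It may be the right edge of a cell in an earlier column, which is correct by induction. Otherwise it is the inner edge of a row. For an input row, that label was agreed upon in Step 3(ii). A state row has an earlier time than the column, because of the ordering and the deletion of idle cells, so its label was decoded in Step 2.

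For a state column, the bottom label is also correct, and Lemma~\ref{lem:cell}(b) determines the whole column. For an input column, the top label is zero and every cell either joins two inputs or is a demand. The former have digit zero by the contract. The bits of the latter lie in earlier state columns or in packets that have already arrived. So the column is correct, and the two controllers compute the same number in Step 3(ii). This completes the induction.

Step 3(ii) now gives $|z_k^0+\hat z_k^1+\hat z_k^2|\le2h$ for every input. By \eqref{eq:split}, Lemma~\ref{lem:innov}(b), and Lemma~\ref{lem:err} applied to both networks,
\[
\|Gv\|\le2h\sqrt d+104hd^2\le106hd^2=\frac{\epsilon}{2m^{3/2}} .\qedhere
\]
\end{proof}

\section{Communication and Performance Guarantees}

\subsection{The Max-Flow Min-Cut Theorem}

\begin{theorem}\label{thm:main}
Consider any two-controller problem of Section~\ref{sec:form}, and a reference policy $(\bar u,Q)$ that is feasible at radius 1. Its cut inequalities can be checked in polynomial time, and the following statements hold.

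(a) If some policy in $\Gamma(r)$ is feasible at radius 1, then $r$ satisfies the cut inequalities.

(b) If $r$ satisfies the cut inequalities and $\epsilon\in(0,1)$, then some policy in $\Gamma(r+c)$, with
\[
c=n_x\Big(\Big\lceil\log\frac{d^{5/2}m^{3/2}}{\epsilon}\Big\rceil+18\Big),
\]
is feasible at radius $1-\epsilon$ and satisfies
\begin{equation}\label{eq:close}
u-(\bar u+Q\bar x)\in\epsilon\,(\U-\bar u)\qquad\forall\,w\in\W .
\end{equation}
This policy can be constructed and evaluated in polynomial time.
\end{theorem}

\begin{proof}
For (a), subtract $\bar u$ from the inputs of the policy. Lemma~\ref{lem:track}(a) then gives $\|Gv\|\le1$ on $\W$. By Markov's inequality, $\W$ has probability at least $1/2$ under \eqref{eq:gauss}. Proposition~\ref{prop:nec} applies.

For (b), add the constant $(1-\epsilon)\bar u+\epsilon u^\circ$ to the inputs of the policy in Proposition~\ref{prop:suf}. Lemma~\ref{lem:track}(b) gives \eqref{eq:close}. If $w=(1-\epsilon)w'$ with $w'\in\W$, then \eqref{eq:close} says that
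\[
(u,w)=(1-\epsilon)\,(\bar u+QLw',\,w')+\epsilon\,(u',0)
\]
for some $u'\in\U$. Both points on the right satisfy \eqref{eq:con}, and hence so does $(u,w)$.

The construction uses $m$ linear programs, linear algebra, matrix rounding, and maximum flows. Each $\theta^2$ is a ratio of products of minors of the covariance matrix of the signals. The weights, and hence the digit lengths, are therefore polynomial in the length of the data, including $Q$. The evaluation time follows from Lemma~\ref{lem:cell}.
\end{proof}

Since \eqref{eq:cut} is equivalent to the existence of a flow, the least total budget that satisfies it over the reals is the value of a linear program. No policy feasible at radius 1 uses fewer bits. Adding $c+1$ bits to each packet suffices at radius $1-\epsilon$.

We next compare with policies that use no communication. Let $w$ have any law on $\W$ with known first and second moments, and let $J=\E[x^\top R_xx+u^\top R_uu]$ with $R_x,R_u\succeq0$. Let $D$ be the diameter of $\U$ in the seminorm defined by $B^\top R_xB+R_u$.

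\begin{corollary}
Let $\epsilon$ and $c$ be as in Theorem~\ref{thm:main}.

(a) If some policy in $\Gamma(0)$ is feasible at radius 1, then one can compute in polynomial time a policy in $\Gamma(c)$ that is feasible at radius $(1-\epsilon)/N_x$.

(b) Suppose that some affine policy in $\Gamma(0)$ is feasible at radius 1, and let $J^\star$ be the infimum of the costs of such policies. Then one can compute in polynomial time a policy in $\Gamma(c)$ that is feasible at radius $1-\epsilon$ and has $\sqrt J\le\sqrt{J^\star}+\epsilon D$.
\end{corollary}

\begin{proof}
For (a), Lemma~\ref{lem:lin} shows that a reference policy is feasible at radius $1/N_x$. Compute one, and apply both parts of Theorem~\ref{thm:main} to $\W/N_x$ with $r=0$. For (b), compute a feasible reference policy of least cost. Its cost is at most $J^\star$ by Lemma~\ref{lem:lin}. Apply Theorem~\ref{thm:main} with $r=0$, and use \eqref{eq:close} with Minkowski's inequality.
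\end{proof}

\subsection{Control without Explicit Communication}

A \emph{link} from $\alpha$ to $\beta$ consists of an additional scalar input $u_{\rm L}$ of $\alpha$ and an additional scalar state $x_{\rm L}$ observed only by $\beta$, with
\[
x_{\rm L}(t+1)=u_{\rm L}(t)+\zeta(t),\qquad |u_{\rm L}(t)|\le1,
\]
and $x_{\rm L}(0)=\zeta(-1)$. These variables enter no other equation or constraint.

Take any problem of Section~\ref{sec:form}, which we call the \emph{core}, and attach $K$ links in each direction, where $1\le K\le n_x$. Collect all link noises in $\zeta$, and use the disturbance set $w^\top\Sigma^{-1}w+\|\zeta\|^2\le1$. Without packets, this is an instance of the model in \cite{lb}. The dimensions $n_x$, $N_x$, $d$ and $m$ refer to the core.

\begin{theorem}\label{thm:links}
For such a plant, let $\rho^\star$ be the supremum of the radii $\rho\le1$ at which some Borel policy without packets is feasible. One can compute in polynomial time a policy without packets that is feasible at radius
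\[
\rho^\star\,(dm)^{-Cn_x/K},
\]
where $C$ is an absolute constant. The factor is polynomial if $K=n_x$, and also if $K=1$ and $n_x$ is fixed.
\end{theorem}

\begin{proof}
Suppose that a policy is feasible at radius $\rho\le1$. Simulate its links by packets, rounding each link input to the nearest multiple of $\rho/\sqrt{2d}$. Since $KT\le d$, the rounding errors act as a link noise with $\|\zeta\|\le\rho/2$. For $w\in(\rho/2)\W$, all constraints therefore hold, and in particular the link inputs lie in $[-1,1]$. We obtain a policy for the core that is feasible at radius $\rho/2$, with the constant budget
\[
r=K\big\lceil\log(6\sqrt d/\rho)\big\rceil .
\]
By Lemma~\ref{lem:lin}, a reference policy for the core is feasible at radius $\rho'=\rho/(2N_x)$. By Theorem~\ref{thm:main}(a) applied to $\rho'\W$, the budget $r$ satisfies the cut inequalities of every such reference policy.

The algorithm tries $\rho=1,\frac12,\frac14,\dots$ until it finds a reference policy at radius $\rho'$ whose cut inequalities $r$ satisfies. By the preceding paragraph, it stops with $\rho\ge\rho^\star/2$. The number of trials is polynomial, because the constant input $u^\circ$ is feasible at a radius that is at worst exponentially small in the length of the data.

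Theorem~\ref{thm:main}(b) with $\epsilon=1/2$ gives a policy for the core in $\Gamma(r+c)$ that is feasible at radius $\rho'/2$. Send its packets over the links, using $n_b=\lceil(r+c)/K\rceil$ bits per link and $2^{n_b}$ equally spaced levels from $-1$ to $1$. Decoding is exact when every link noise has magnitude at most $2^{-n_b}$. The resulting policy is thus feasible at radius $\min\{\rho'/2,\,2^{-n_b}\}$. Finally, $2^{-n_b}\ge\rho\,2^{-c/K}/(24\sqrt d)$ and $c=O(n_x\log(dm))$.
\end{proof}

\subsection{Two Examples}

Let $T=2$, and let controller $\alpha$ have one scalar input $u_\alpha$ and observe one scalar state $x_\alpha$. Fix an integer $\lambda\ge4$. Let $\Sigma$ be diagonal, with entry $\lambda^4$ for $x_1(0)$ and ones elsewhere. The constraints are
\[
|u_1(0)-x_1(0)|\le\lambda,\qquad |u_2(1)-u_1(0)|\le1/\lambda,
\]
together with unit bounds on the two remaining inputs. All entries of $A(t)$ and $B(t)$ vanish, except as stated below.

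\begin{example}[Affine policies do not suffice]\label{ex:affine}
Let $x_2(1)=u_1(0)+w_2(0)$, as in Witsenhausen's problem. If each controller rounds its observation to the nearest multiple of 3, the constraints hold at radius 1.

No affine policy is feasible at a radius $\rho>2/\lambda$, even with $K\le2$ links. Let $k_1$ be the gain from $x_1(0)$ to $u_1(0)$. Let $k_2$ and $k'_l$ be the gains to $u_2(1)$ from $x_2(1)$ and from the link states at time 1. Varying one disturbance coordinate at a time shows that $|1-k_1|$, $|k_2|$ and $|k_l'|$ are at most $1/(\rho\lambda)<1/2$, and that
\[
|k_1(1-k_2)|\,\rho\lambda^2\le1/\lambda+\textstyle\sum_l|k_l'| .
\]
The left side exceeds $\lambda/2\ge2$, and the right side is less than 2.
\end{example}

\begin{example}[The gap cannot be zero]\label{ex:gap}
Let $x_2(1)=x_1(0)+w_2(0)$. The reference policy $u_1(0)=u_2(1)=x_1(0)$, with the other inputs zero, is feasible. If each controller rounds its observation to the nearest multiple of $\lambda$, then for Gaussian $w$ their results agree with probability tending to one as $\lambda\to\infty$. When they agree, $\|Gv\|\le1$. By Proposition~\ref{prop:nec}, the budget $r=0$ satisfies the cut inequalities for large $\lambda$.

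Now let a policy in $\Gamma(0)$ be feasible at radius $\rho$. Vary $x_1(0)$ over $[-\rho\lambda^2/2,\rho\lambda^2/2]$ and $w_2(0)$ over $[-\rho/2,\rho/2]$, with all other disturbances zero. Two values of $x_1(0)$ at distance $\rho$ can produce the same observations for controller 2. The corresponding values of $u_1(0)$ therefore differ by at most $2/\lambda$. Crossing the interval in $\lambda^2$ such steps gives $\rho\lambda^2-2\lambda\le2\lambda$, so $\rho\le4/\lambda$.

A single bit suffices at radius 1. Controller 1 rounds to the nearest multiple of 3 and sends its parity. Thus the extra bits in Theorem~\ref{thm:main}(b) cannot be replaced by any reduction of the radius that is independent of the data.
\end{example}

\section{Conclusion}

For two controllers with a feasible affine delayed-sharing policy, a flow problem determines the communication needed to enforce the constraints. The losses are a factor $1-\epsilon$ in the disturbance radius and $O(\log(dm/\epsilon))$ bits per state variable per step. The lower bound covers all measurable policies, and lattice contracts attain it within these losses in polynomial time. Example~\ref{ex:gap} shows that a theory with no communication and no dedicated links needs conditions beyond the cut inequalities. That problem remains open, as does the extension to three or more controllers.

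\begin{thebibliography}{99}

\bibitem{wits} H. S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol. 6, no. 1, 1968.

\bibitem{hochu} Y.-C. Ho and K.-C. Chu, ``Team decision theory and information structures in optimal control problems, Part I,'' \emph{IEEE Trans. Autom. Control}, vol. 17, no. 1, 1972.

\bibitem{lb} W. Lin and E. Bitar, ``Decentralized control of constrained linear systems via assume-guarantee contracts,'' arXiv:2004.03262, 2020. See also arXiv:2012.03328.

\bibitem{lbrelax} W. Lin and E. Bitar, ``A convex information relaxation for constrained decentralized control design problems,'' \emph{IEEE Trans. Autom. Control}, vol. 64, no. 11, 2019.

\bibitem{ms} S. Mitter and A. Sahai, ``Information and control: Witsenhausen revisited,'' in \emph{Learning, Control and Hybrid Systems}. Springer, 1999.

\bibitem{gps} P. Grover, S. Y. Park, and A. Sahai, ``Approximately optimal solutions to the finite-dimensional Witsenhausen counterexample,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 9, 2013.

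\bibitem{gs} P. Grover and A. Sahai, ``Implicit and explicit communication in decentralized control,'' arXiv:1010.4854, 2010.

\bibitem{ps} S. Y. Park and A. Sahai, ``An approximate solution to the decentralized two-controller infinite-horizon scalar LQG problem,'' Parts I and II, arXiv:1308.5044 and arXiv:1308.5042, 2013.

\bibitem{psnet} S. Y. Park and A. Sahai, ``Network coding meets decentralized control: Network linearization and capacity-stabilizability equivalence,'' arXiv:1308.5045, 2013.

\bibitem{cg} G. Chen and D. G\"und\"uz, ``Implicit communication in linear quadratic Gaussian control systems,'' arXiv:2509.16146, 2025. See also arXiv:2605.01903.

\bibitem{adt} A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 4, 2011.

\bibitem{wz} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, no. 1, 1976.

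\bibitem{costa} M. H. M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, no. 3, 1983.

\bibitem{cdsy} A. R. Calderbank, I. Daubechies, W. Sweldens, and B.-L. Yeo, ``Wavelet transforms that map integers to integers,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 5, no. 3, 1998.

\bibitem{bbn} A. Ben-Tal, S. Boyd, and A. Nemirovski, ``Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems,'' \emph{Math. Program.}, vol. 107, 2006.

\bibitem{dfko} B. Doerr, T. Friedrich, C. Klein, and R. Osbild, ``Unbiased matrix rounding,'' arXiv:cs/0604068, 2006.

\end{thebibliography}

\end{document}
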